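# Exact rates of marginal normality for wavelet-Fisz transforms with periodic corrections

Claude

*Autonomous unpublished manuscript*

## Abstract

The wavelet-Fisz transform of $N$ independent Poisson counts with common mean $\lambda$ has asymptotically normal coordinates. This article determines how close to normal a centred coordinate is, and how much closer it can be brought by periodic corrections to the Fisz ratio.

In the limit $N=\infty$ the coordinate has a smooth density for every $\lambda>0$. Yet its total variation distance from the normal law tends to a constant greater than $0.23$ as $\lambda\to\infty$. For $N\ge\lambda$ its Kolmogorov distance has exact order $\lambda^{-1/2}$, the same order as for Anscombe's transform. Both lower bounds hold for a class of smooth variants that includes the likelihood ratio Haar transform.

Adding $(-1)^S/2$ to the numerator of each Fisz ratio, where $S$ is the block total, reduces the Kolmogorov distance to order $\lambda^{-1}$. More generally, among periodic corrections whose values lie in an interval of length $w$, the best possible order is $\lambda^{-(\lfloor w\rfloor+1)/2}$, up to an added $O(1/N)$. We attain it with deterministic, one-to-one transforms of computational order $N$.

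**Keywords:** Poisson counts, transform to Gaussian, lattice distribution, continuity correction, Strang–Fix conditions

## 1 Introduction

A common way of handling Poisson counts is to transform them to approximate normality and then use methods designed for Gaussian noise. The classical choice is the square root transform of Anscombe (1948). Any function of a single count with large mean $\lambda$ has an atom of size at least $c\lambda^{-1/2}$, so its Kolmogorov distance from the normal law cannot be of smaller order.

Fryźlewicz and Nason (2002) proposed instead to replace each Haar coefficient of the data by the ratio studied by Fisz (1955). For constant intensity they proved that the resulting coordinates are asymptotically uncorrelated and normal. They also reported that the Q-Q plots are less "stepped" than Anscombe's, and concluded that theirs is the better normalizer. Each coordinate now depends on all the counts, so the argument based on atoms no longer limits the rate to $\lambda^{-1/2}$. Schmidt and Xu (2008) extended the weak convergence to inhomogeneous intensities. Fryzlewicz (2018) replaced the Fisz ratio by the signed root of the likelihood ratio statistic and compared the two numerically. We know of no published deterministic transform of this type with a proved rate better than $\lambda^{-1/2}$.

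The position is different when auxiliary random numbers are allowed. A uniformly jittered count is within $O(\lambda^{-1/2})$ of normal in total variation (see Ouimet (2021)). Randomized binomial quantile transforms on the Haar tree, used by Brown et al. (2004) and Ray and Schmidt-Hieber (2018), give exactly normal details at constant intensity. Our question concerns the original setting, in which each detail is a fixed function of two integers.

In this article we show that the steps survive the wavelet-Fisz transform, and that they can be removed within that setting. For constant intensity, the main findings are as follows.

1. When $N=\infty$, a centred coordinate has a smooth density, but as $\lambda\to\infty$ this density keeps oscillating around the normal one.
2. Replacing the Fisz ratio by another smooth score, in the sense of (2) below, leaves the limiting oscillation unchanged.
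3. A correction of half a count, with sign given by the parity of the block total, improves the Kolmogorov rate from $\lambda^{-1/2}$ to $\lambda^{-1}$ when $N\ge\lambda$.
4. For $N$ large enough, each further unit in the range of a periodic correction gains another factor $\lambda^{-1/2}$, and no periodic correction does better. In particular, every polynomial rate is attainable.

Several ingredients are classical. The Fourier analysis of lattice effects is due to Esseen (1945), and polynomial normalization to Cornish and Fisher (1938). Sums of uniform variables are used as dither in quantization (Gray and Stockham (1993)), and Korn (1987) takes the randomization for discrete data from the data themselves. The minimal support of B-splines belongs to the theory of Schoenberg (1946) and Strang and Fix (1973). What we add is that the Haar tree assembles residues of its own block totals into such a dither, and that this dither determines the rate for the nonlinear transform.

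Section 2 defines the transforms and describes the uncorrected ones. Section 3 gives the matching lower and upper bounds, and Section 4 concludes. All proofs are in the appendix.

## 2 Corrected wavelet-Fisz transformations

### 2.1 The Algorithm

Let $N=2^J$ and let $\mathbf v=(v_0,\dots,v_{N-1})$ be counts with average $\bar v$. For a dyadic block $I$ of length $2^j\ge2$, let $L_I$ and $R_I$ be the totals of its left and right halves. Let $\psi_I$ be the Haar vector equal to $2^{-j/2}$ on the left half and $-2^{-j/2}$ on the right. A *rule* is a function $f$ of two non-negative integers, and it defines the transform
$$\mathcal F_f\mathbf v=\bar v\,\mathbf 1+\sum_I f(L_I,R_I)\,\psi_I .$$
This takes $O(N)$ operations and evaluations of $f$. If $f$ is strictly increasing in $L$ for fixed $L+R$, the counts can be recovered from the coarsest scale downwards.

We call a rule *admissible* if $f(0,0)=0$ and, for $S=L+R\ge1$,
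$$f(L,R)=G\!\left(\frac{L-R+\delta(S)}{\sqrt S},\,S\right),\tag{1}$$
with $\delta$ and $G$ as follows.

- The *correction* $\delta$ is a real function on the integers with some period $q$.
- The *score* $G(z,S)$ is odd in $z$, and $|G(z,S)|\le C(1+|z|)$. For some $\gamma\in(0,1/2]$ it is smooth in the region where $S$ is large and $|z|\le S^\gamma$, and there
$$\left|\partial_z^a\partial_S^b\{G(z,S)-z\}\right|\le C_{ab}\,S^{-3/4-b}\qquad(a,b\ge0).\tag{2}$$

The wavelet-Fisz transform has $\delta=0$ and $G=z$. The likelihood ratio Haar transform has $\delta=0$ and $G=\sqrt S\,g(z/\sqrt S)$, where
$$g(x)=\operatorname{sign}(x)\{(1+x)\log(1+x)+(1-x)\log(1-x)\}^{1/2}=x+x^3/12+\cdots.$$
It is admissible with $\gamma=1/12$. So is the difference of Anscombe roots, $f=\sqrt2\,(\sqrt{L+3/8}-\sqrt{R+3/8})$.

### 2.2 An Example: the Parity Rule

The simplest corrected rule is
$$f(L,R)=\frac{L-R+\frac12(-1)^{L+R}}{\sqrt{L+R}}.\tag{3}$$
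Take $N=8$ and counts near $\lambda$. A coordinate lies in three blocks, whose totals are near $2\lambda$, $4\lambda$ and $8\lambda$. The corrections therefore move it by about
$$\lambda^{-1/2}\left(\pm\tfrac14\pm\tfrac18\pm\tfrac1{16}\right).$$
The signs are nearly independent and fair, and the eight values are equally spaced. With more scales the displacement becomes uniform on an interval of length $\lambda^{-1/2}$, which is the effect of one extra count.

### 2.3 The Formula

From now on the counts are i.i.d. Poisson with mean $\lambda$, unless stated otherwise. Fix a position $n$. Let $S_j$ be the total of the dyadic block of length $2^j$ containing $n$, and let $\varepsilon_j=\pm1$ according as $n$ lies in its left or right half. Put $a_j=2^{-j/2}$. We study
$$X=(\mathcal F_f\mathbf v)_n-\bar v=\sum_{j=1}^J a_j\,G\!\left(\frac{2S_{j-1}-S_j+\varepsilon_j\delta(S_j)}{\sqrt{S_j}},\,S_j\right),\tag{4}$$
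where terms with $S_j=0$ vanish. For the Fisz rule this is the variable $X_n$ in Proposition 2.2 of Fryźlewicz and Nason (2002).

The $j$th term is $O(a_j)$ in $L^2$. We may therefore also take $N=J=\infty$, with any sequence of signs. Let $Z$ be standard normal, with density $\varphi$, and write
$$D(\lambda,N)=\sup_x|P(X\le x)-P(Z\le x)|.$$

Every term of (4) is discrete. Our first result supports the visual impression that the sum is not.

**Proposition 2.1** *For every admissible rule and every $\lambda>0$, the variable $X$ with $N=\infty$ has an infinitely differentiable density $p_\lambda$.*

The smoothing is nevertheless incomplete. For independent standard normal $Z_1,Z_2,\dots$, set
$$\zeta_j=\sum_{l>j}a_lZ_l,\qquad Q=-\frac12\sum_{j\ge1}a_jZ_j\zeta_j .$$
When $\delta=0$ the linear terms of (4) telescope, and $X$ behaves like $(v_n-\lambda+Q)/\sqrt\lambda$. The only thing blurring the integer $v_n$ is $Q$, whose spread does not grow with $\lambda$.

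**Proposition 2.2** *Let the rule be admissible with $\delta=0$, and let $N=\infty$. The pair $(\zeta_0,\ Q\bmod1)$ has a continuous density $p_*(x,u)$, periodic in $u$, and*
$$\sup_x\left|p_\lambda(x)-p_*(x,\lambda+x\sqrt\lambda)\right|\to0\quad\text{as }\lambda\to\infty.$$
*The total variation distance between $X$ and $Z$ converges to a constant which exceeds $0.23$ and does not depend on $G$.*

## 3 Rates of normalization

### 3.1 The lower bound

For a correction $\delta$, define
$$h(\omega)=\frac1q\sum_{r=0}^{q-1}e^{i\omega\delta(r)},\qquad H(\omega)=\prod_{j\ge1}h(2^{-j}\omega).$$
In wavelet language, $H$ is the Fourier transform of the scaling distribution with filter $h$. It is entire and $H(0)=1$. The *order* $K$ of $\delta$ is the least multiplicity with which $H$ vanishes at the points $2\pi m$, $m\in\mathbb Z\setminus\{0\}$. This is its Strang–Fix order. For $\delta=0$ we have $K=0$.

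**Theorem 3.1** *Let the rule be admissible, with a correction of order $K$. Then $K\le\max\delta-\min\delta$. There are $c,\lambda_0>0$, depending only on the rule, such that*
$$D(\lambda,N)\ge c\,\lambda^{-(K+1)/2}\qquad\text{for }\lambda_0\le\lambda\le N\le\infty .$$
*For $N=\infty$ we also have $\sup_x|p_\lambda(x)-\varphi(x)|\ge c\lambda^{-K/2}$.*

### 3.2 Rules which attain the bound

For an integer $k\ge0$, define
$$\delta^{[k]}(S)=\frac k2-\#\{\text{ones among the last }k\text{ binary digits of }S\}.$$
Its range has length $k$, and $h(\omega)=\cos^k(\omega/2)$. Viète's product gives $H(\omega)=\{\sin(\omega/2)/(\omega/2)\}^k$, so the order is $k$.

**Theorem 3.2** *For every $k\ge0$ there is a score $G_k$, strictly increasing in $z$, such that the admissible rule with score $G_k$ and correction $\delta^{[k]}$ has the following properties for $\lambda_0\le\lambda\le N\le\infty$. The constants depend only on $k$.*

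1. *$D(\lambda,N)\le C(\lambda^{-(k+1)/2}+N^{-1})$.*
2. *If $N=\infty$, then $\sup_x|p_\lambda(x)-\varphi(x)|\le C\lambda^{-k/2}$. For $k\ge1$, therefore, $X$ converges to $Z$ in total variation.*
3. *If $N<\infty$, the variables (4) at positions $n$ and $n'$ have covariance $\mathbf 1\{n=n'\}-N^{-1}+O(\lambda^{-(k+1)/2})$.*

*One may take $G_0=G_1=z$.*

The cases $k=0$ and $k=1$ are the original transform and the parity rule (3). For $k=2,3$, the score constructed in the proof is
$$G_k(z,S)=z+\frac1S\left(\frac{z^3-3z}{12}-\frac{kz}8\right),$$
with the second term switched off for small $S$ and extreme $z$.

Together, the theorems show that the best exponent for corrections with range of length at most $w$ is $(\lfloor w\rfloor+1)/2$. In particular, if the constant $\frac12$ in (3) is reduced, no choice of score beats $\lambda^{-1/2}$.

The improvement needs the intensity to be constant only near the position concerned.

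**Corollary 3.3** *Let the counts be independent Poisson, with mean $\lambda\ge\lambda_0$ on a dyadic block of length $M\ge\lambda$ containing $n$, and arbitrary means elsewhere. For the rule of Theorem 3.2, the Kolmogorov distance between $X-\mathbb EX$ and $Z$ is at most $C(\lambda^{-(k+1)/2}+M^{-1/3})$.*

## 4 Conclusions

At constant intensity, the normal limit of Fryźlewicz and Nason cannot be strengthened to convergence in total variation. For $N\ge\lambda$, its Kolmogorov rate is the same as that of Anscombe's transform. A better smooth score changes neither fact. Periodic corrections change both, and their range determines the best attainable exponent.

These gains concern the law of a single coordinate. For any rule, the difference of two sibling coordinates is a function of two counts, and so has an atom of size at least $c/\lambda$. We have run no simulations, and we make no claim about the risk of intensity estimators built on the corrected transforms.

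**Future ideas.** Theorem 3.1 does not cover aperiodic corrections, or corrections depending on $L$ and $R$ separately. We do not know whether a single such rule can beat every power of $\lambda$. Binomial and negative binomial counts are natural next cases.

## Appendix: Proofs

### Notation

Constants may depend on the rule, but not on $N$ or the signs $\varepsilon_j$. Write $\Psi(t)=\mathbb Ee^{itX}$, $\omega=t/\sqrt\lambda$, $\sigma_j=(2^j\lambda)^{1/2}$, $\mu_j=2^{-j}S_j$ and $\delta_j=\varepsilon_j\delta$. Then $X=\sum_jT_j(\delta_j(S_j))$, where
$$T_j(d)=a_jG\!\left(\frac{2S_{j-1}-S_j+d}{\sqrt{S_j}},S_j\right)=\frac{\mu_{j-1}-\mu_j+2^{-j}d}{\sqrt{\mu_j}}+R_j(d).\tag{5}$$

Regard $S_{j-1}$, $S_j$ and $d$ as real variables, with $d$ bounded. Suppose that $\sigma_j$ is large and that
$$|S_l-\sigma_l^2|\le\sigma_l^{1+\gamma}\tag{6}$$
for $l=j-1,j$. By (2) and the chain rule,
$$\text{every partial derivative of }R_j\text{ of order }r\ge0\text{ is }O(a_j\sigma_j^{-3/2-r}).\tag{7}$$

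The sequence $(S_j)$ has independent Poisson increments. Given all the other totals:

- $S_0$ is $\mathrm{Bin}(S_1,1/2)$;
- $S_j-S_{j-1}$ is $\mathrm{Bin}(S_{j+1}-S_{j-1},1/3)$ for $0<j<J$;
- $S_J-S_{J-1}$ is Poisson with mean $\sigma_{J-1}^2$.

### Proof of 2.1

The proposition follows by Fourier inversion from the next lemma.

**Lemma A.1** *For any $\lambda_1>0$ and integer $M\ge1$, there is $C$ such that $|\Psi(t)|\le C|\omega|^{-M}$ whenever $\lambda\ge\lambda_1$ and $1\le|\omega|\le N$.*

**Proof.** We may assume that $|\omega|$ is large. Choose $6M$ pairwise non-adjacent levels $j<J$ with $2^j\asymp|\omega|^{2/3}$. Then $\sigma_j\ge c|\omega|^{1/3}$. Imposing (6) at these levels and their neighbours therefore changes $\Psi(t)$ by $O(|\omega|^{-M})$.

Condition on the totals at all other levels. The expectation factorizes over the chosen levels, and $S_j$ enters only $T_j+T_{j+1}$. On each residue class of $S_j$ modulo $q$ the correction is a constant $d$. By (5) and (7), the second derivative of $T_j+T_{j+1}$ in $S_j$ is then
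$$4^{-j}\left\{\tfrac34(\mu_{j-1}+2^{-j}d)\mu_j^{-5/2}+\tfrac14\mu_j^{-3/2}\right\}+O(a_j\sigma_j^{-7/2})\asymp a_j\sigma_j^{-3}.$$
The phase thus has second derivative of size $\kappa\asymp|\omega|^{1/3}\sigma_j^{-2}$.

Van der Corput's inequality states that if $|g''|\asymp\kappa$ on an interval of length at most $\ell$, where $\ell\ge1$, then the sum of $e^{ig}$ over its integers is $O(\ell\kappa^{1/2}+\kappa^{-1/2})$ (Graham and Kolesnik (1991), Theorem 2.2). With $\ell=\sigma_j$ this is $O(\sigma_j|\omega|^{-1/6})$.

Cut the range of $S_j$ into intervals of length $\sigma_j$. The conditional probabilities are unimodal with maximum $O(1/\sigma_j)$, so their maxima over these intervals sum to $O(1/\sigma_j)$. By partial summation, each of the $6M$ factors is $O(|\omega|^{-1/6})$. ∎

### The remaining frequencies

From here on $\lambda$ is large and $N\ge\lambda$. Write
$$t=2\pi m\sqrt\lambda+s,\qquad m\in\mathbb Z,\quad|s|\le\pi\sqrt\lambda .$$
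Let $A=\lambda^\eta$. The notation $\tilde O(x)$ means $O(A^Cx)$, with the exponent $C$ independent of $\eta$. We fix $\eta>0$ small enough in terms of these exponents. A quantity is *negligible* if it is $O(\lambda^{-K-5})$.

By Lemma A.1, the integral of $|\Psi|$ over $|m|>A$, $|\omega|\le N$, is negligible. So let $|m|\le A$.

Deleting the levels with $2^j>\lambda^{2K+20}$ changes $X$ by $O(\lambda^{-K-10})$ in $L^2$, and hence changes $\Psi(t)$ negligibly. We may therefore assume that $J=O(\log\lambda)$. Call $S_j$ *typical* if $|S_j-\sigma_j^2|\le\sigma_j\log\lambda$. The probability that some total is not typical is smaller than any power of $1/\lambda$.

**Lemma A.2** *Let $|m|\le A$.*

*(a) If $|s|\ge A^2$, then $\Psi(t)$ is negligible.*

*(b) Let $d_1,d_2,\dots$ be independent of each other and of the counts, with $d_j$ drawn uniformly from the list $\delta_j(0),\dots,\delta_j(q-1)$. Up to a negligible error, $\Psi(t)=\mathbb E\exp\{it\sum_jT_j(d_j)\}$.*

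**Proof.** Let $Y$ be Poisson, or binomial with parameter $1/2$ or $1/3$, with variance of order $\sigma^2$. Its mass function is a convolution of $r$ unimodal ones, each with maximum $O(1/\sigma)$. Its $r$th difference therefore has $\ell^1$ norm $O(\sigma^{-r})$. Suppose that the $r$th differences of a function $g$ are $O((b/\sigma)^r)$ for all $r\ge0$, where $b\ge1$. Summing by parts $M$ times gives
$$|\mathbb Ee^{i\theta Y}g(Y)|\le C_M\left\{\frac b{\sigma\operatorname{dist}(\theta,2\pi\mathbb Z)}\right\}^M.\tag{8}$$

Fix $j\in\{0,\dots,J\}$, typical values of the other totals, and bounded values of all the corrections. Let $S_j$ vary over twice its typical range. We claim that the phase is
$$t\sum_lT_l=\theta_jS_j+\rho(S_j),\qquad\rho^{(r)}=O(A\sigma_j^{-r}\log\lambda)\quad(r\ge1),\tag{9}$$
where $\theta_0=\omega$, $\theta_J=-\omega/N$, and $\theta_j=0$ otherwise.

For $0<j<J$, the explicit terms of (5) have first derivative
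$$2^{-j}\left\{\mu_{j+1}^{-1/2}-\mu_j^{-1/2}-\tfrac12(\mu_{j-1}-\mu_j+2^{-j}d)\mu_j^{-3/2}\right\}=O(a_j\sigma_j^{-2}\log\lambda).$$
For $j=J$ the first term in braces is absent, and for $j=0$ it is the only one present. This produces $\theta_J$ and $\theta_0$, with remainders of the same order. Derivatives of order $r\ge2$ are $O(a_j\sigma_j^{1-2r})$. Together with (7) and $|t|a_j\le CA\sigma_j$, these bounds prove (9).

Hence (8) applies with $b=A\log\lambda$ when $g$ is $e^{i\rho}$ times a smooth cutoff to twice the typical range.

For (a), take $j=0$. No correction depends on $S_0$, and $\sigma_0\operatorname{dist}(\omega,2\pi\mathbb Z)=|s|\ge A^2$.

For (b), replace the corrections one level at a time. Let $F(S_j,d)$ be the value of $e^{itX}$ when the correction at level $j$ is $d$. Then
$$F(S_j,\delta_j(S_j))=\frac1q\sum_{r=0}^{q-1}\sum_{l=0}^{q-1}e^{2\pi il(S_j-r)/q}F(S_j,\delta_j(r)).$$
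Since $\theta_j=o(1)$ for $j\ge1$, (8) shows that the terms with $l\ne0$ have expectations smaller than any power of $1/\lambda$. The terms with $l=0$ give the average over $d_j$. ∎

For $m\ne0$, let $k_j=k_j(m)\ge0$ be the multiplicity with which $h$ vanishes at $\omega_j=2\pi m2^{-j}$. A Vandermonde argument gives $k_j\le q-1$. Also $k_j=0$ when $2^j>C|m|$, and $\sum_jk_j\ge K$.

The characteristic function $h_j$ of $d_j$ equals $h$ or its complex conjugate on the real line, so it has the same multiplicities. Define
$$\Psi_m(s)=c_m\,\mathbb E\Big[e^{is\zeta_0+2\pi imQ}\prod_{j\ge1}(s-\pi m\zeta_j)^{k_j}\Big].$$
Here $c_m=0$ if $\sum k_j>K$, and otherwise
$$c_m=\prod_{j\ge1}\frac{2^{-jk_j}h_j^{(k_j)}(\omega_j)}{k_j!}\ne0.$$
The moduli $|c_m|$ are bounded and do not depend on the signs. When $\delta=0$ we also allow $m=0$, with $\Psi_0(s)=e^{-s^2/2}$.

**Lemma A.3** *Uniformly for $1\le|m|\le A$ and $|s|\le A^2$,*
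$$\Psi(t)=\lambda^{-K/2}\left\{e^{-2\pi im\lambda-2\pi^2m^2\lambda/N}\,\Psi_m(s)+O(\lambda^{-1/5})\right\}.$$
*If $\delta=0$, this also holds for $m=0$.*

**Proof.** We use Lemma A.2(b) and restrict to typical totals. Put $\xi_j=(\mu_j-\lambda)/\sqrt\lambda$, so that $|\xi_j|\le a_j\log\lambda$.

We first average over the corrections. We have
$$t/\sqrt{\mu_j}=2\pi m+\lambda^{-1/2}(s-\pi m\xi_j)+\tilde O(\lambda^{-1}).$$
By (5) and (7), $t\{T_j(d)-T_j(0)\}=\omega_jd+\rho_j(d)$, where $\rho_j(0)=0$ and
$$\rho_j'=2^{-j}\lambda^{-1/2}\{s-\pi m\xi_j+\tilde O(\lambda^{-1/4})\},\qquad\rho_j^{(r)}=\tilde O(2^{-j}\lambda^{-r/2-1/4})\quad(r\ge2).$$
Since $\mathbb E\,d_j^{\,l}e^{i\omega_jd_j}=0$ for $l<k_j$, Taylor expansion of $e^{i\rho_j(d)}$ gives
$$\mathbb E_{d_j}e^{i\omega_jd_j+i\rho_j(d_j)}=\lambda^{-k_j/2}\left\{\frac{2^{-jk_j}h_j^{(k_j)}(\omega_j)}{k_j!}(s-\pi m\xi_j)^{k_j}+\tilde O(2^{-j}\lambda^{-1/4})\right\}.$$
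The left side has modulus at most one. The product over $j\le J$ is therefore
$$\lambda^{-K/2}\Big\{c_m\prod_j(s-\pi m\xi_j)^{k_j}+\tilde O(\lambda^{-1/4})\Big\}.\tag{10}$$
If $\sum k_j>K$, this follows by keeping at most $K+1$ factors whose orders sum to more than $K$. If $\sum k_j=K$, we also use that the factors of $c_m$ with $j>J$ multiply to $1+O(|m|/N)$.

Next we expand the phase without corrections:
$$t\sum_jT_j(0)=t(\xi_0-\xi_J)-\pi m\sum_j(\xi_{j-1}-\xi_j)\xi_j+\tilde O(\lambda^{-1/4}).$$
Now $\sqrt\lambda\,\xi_0=S_0-\lambda$, and $S_0$ is an integer. Modulo $2\pi$, the phase is thus
$$-2\pi m\lambda+s\xi_0-2\pi m\sqrt\lambda\,\xi_J-\pi m\sum_j(\xi_{j-1}-\xi_j)\xi_j+\tilde O(\lambda^{-1/4}).\tag{11}$$

Finally we pass to Gaussian variables. By the $L^1$ form of the Berry–Esseen theorem, a Poisson variable can be coupled with a normal one of the same mean and variance at $L^1$ distance $O(1)$. Couple $S_0$ and the increments independently in this way. Both $(\xi_j)$ and $(\zeta_j)$ have covariances $2^{-\max(j,l)}$, so we obtain
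$$\mathbb E|\xi_j-\zeta_j|\le C(j+1)2^{-j}\lambda^{-1/2}.$$
On the typical range, the main terms of (10), inside the braces, and of (11) are Lipschitz in $\xi_0,\dots,\xi_J$ and $\sqrt\lambda\,\xi_J$, with constants $\tilde O(1)$. Hence we may replace $\xi$ by $\zeta$.

The variable $\sqrt\lambda\,\zeta_J$ is $N(0,\lambda/N)$ and is independent of $Z_1,\dots,Z_J$. The rest of the integrand is a function of $Z_1,\dots,Z_J$ up to an $L^1$ error $\tilde O(N^{-1/2})$. The same function approximates the integrand defining $\Psi_m$ to the same accuracy. This produces the factor $e^{-2\pi^2m^2\lambda/N}$. The total error inside the braces is $\tilde O(\lambda^{-1/4})=O(\lambda^{-1/5})$. ∎

**Lemma A.4** *We have $\sum_m\int|\Psi_m(s)|\,ds<\infty$. If $c_m\ne0$, then $\Psi_m$ is not identically zero. If $\delta=0$, then $|\Psi_1(0)|>0.47$.*

**Proof.** Let $\mathbf a=(a_1,a_2,\dots)$, $B=\operatorname{diag}(a_j^2)-\mathbf a\mathbf a^T$ and $\beta=\pi m\ne0$. Then $\zeta_0=\mathbf a^T\mathbf Z$ and $2\pi mQ=\beta\,\mathbf Z^TB\mathbf Z/2$. The operator $B$ is symmetric, of trace class and of infinite rank, and $\|B\|\le1$.

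Put $\Gamma=(I-i\beta B)^{-1}$. Gaussian integration, first in finite dimensions and then in the limit, gives
$$\Psi_m(s)=c_m\det(I-i\beta B)^{-1/2}\exp(-s^2\mathbf a^T\Gamma\mathbf a/2)\,W_m(s).$$
Here $W_m(s)$ is the expectation of $\prod(s-\beta\zeta_j)^{k_j}$, computed by Wick's formula with mean $is\Gamma\mathbf a$ and covariance $\Gamma$ for $\mathbf Z$.

Suppose $c_m\ne0$. Since $\|\Gamma\|\le1$, we have $|W_m(s)|\le C\{|m|(1+|s|)\}^K$. Moreover $\operatorname{Re}\mathbf a^T\Gamma\mathbf a\ge(1+\beta^2)^{-1}$. The modulus of the determinant grows faster than every power of $|m|$, because $B$ has infinite rank. This proves summability.

Let $\mathbf y=i\Gamma\mathbf a$ and $v_j=\sum_{l>j}a_ly_l$. The coefficient of $s^K$ in $W_m$ is $\prod(1-\beta v_j)^{k_j}$. The equation $(I-i\beta B)\mathbf y=i\mathbf a$ reads
$$(1-i\beta2^{-l})y_l=ia_l(1-\beta v_0).$$
It follows that $1-\beta v_j=(1-\beta v_0)b_j$, where
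$$b_j=1+\sum_{l=1}^j\frac{i\beta2^{-l}}{1-i\beta2^{-l}}.$$
Letting $j\to\infty$ shows that $1-\beta v_0=1/b_\infty$. The imaginary part of every summand has the sign of $\beta$, so no $b_j$ vanishes. The leading coefficient of $W_m$ is therefore non-zero.

Lastly, $\det(I-i\beta B)=b_\infty\prod_l(1-i\beta2^{-l})$. For $\beta=\pi$ we find $|b_\infty|<1.70$ and $\prod_l(1+\pi^24^{-l})^{1/2}<2.62$. Hence, for $\delta=0$, $|\Psi_1(0)|>(1.70\times2.62)^{-1/2}>0.47$. ∎

### Proof of 2.2

For $\delta=0$ we have $\Psi_m(s)=\mathbb Ee^{is\zeta_0+2\pi imQ}$. By Lemma A.4, the required continuous density is
$$p_*(x,u)=\frac1{2\pi}\sum_me^{-2\pi imu}\int e^{-isx}\Psi_m(s)\,ds.$$
In the inversion formula for $p_\lambda$, Lemmas A.1 and A.2(a) dispose of all frequencies except those with $|m|\le A$ and $|s|\le A^2$. These form a set of measure $O(A^3)$, on which Lemma A.3 applies. The uniform approximation follows.

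The total variation distance equals $\int(\varphi-p_\lambda)_+$, and the integrand is at most $\varphi$. Averaging over the rapidly varying periodic argument, we see that the distance converges to
$$\int\!\!\int_0^1\{\varphi(x)-p_*(x,u)\}_+\,du\,dx.$$
The distance is also at least $\frac12|\Psi(t)-e^{-t^2/2}|$ for every $t$. At $t=2\pi\sqrt\lambda$ this tends to $\frac12|\Psi_1(0)|>0.23$. ∎

### Proof of 3.1

Let $w=\max\delta-\min\delta$. The function $H$ is the characteristic function of a variable with values in an interval of length $w$. Centring this variable leaves the zeros unchanged and gives $|H(\omega)|\le e^{w|\operatorname{Im}\omega|/2}$. There are at least $2K\lfloor u/2\pi\rfloor$ zeros in $|\omega|\le u$. Jensen's formula yields
$$\int_0^r2K\lfloor u/2\pi\rfloor\,\frac{du}u\le\frac{wr}\pi .$$
Dividing by $r$ and letting $r\to\infty$ gives $K\le w$.

Now fix $m\ne0$ with $\sum_jk_j(m)=K$. The function $\Psi_m/c_m$ does not depend on the signs. By Lemma A.4 there is a smooth, compactly supported $b$ with $\int b\,\Psi_m/c_m\ne0$. Put
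$$g_\lambda(x)=e^{2\pi im\sqrt\lambda\,x}\int b(s)e^{isx}\,ds.$$
Since $\lambda/N\le1$, Lemma A.3 gives $|\mathbb Eg_\lambda(X)|\ge c\lambda^{-K/2}$. On the other hand, $\mathbb Eg_\lambda(Z)$ is exponentially small in $\lambda$. Integration by parts gives
$$|\mathbb Eg_\lambda(X)-\mathbb Eg_\lambda(Z)|\le D(\lambda,N)\int|g_\lambda'|\le C\sqrt\lambda\,D(\lambda,N).$$
When $N=\infty$, the left side is also at most $\sup|p_\lambda-\varphi|\int|g_\lambda|$, and $\int|g_\lambda|$ does not depend on $\lambda$. Both bounds follow. ∎

### Proof of 3.2

*The score.* Put $\nu=\lfloor k/2\rfloor+1$, so that $\nu\ge(k+1)/2$. Let $Y$ be $S^{-1/2}$ times the sum of $S$ variables $\pm1$ and $k$ variables $\pm\frac12$, all independent and fair. For $|u|\le2S^{1/8}$ and $|\operatorname{Im}u|\le1$, its characteristic function satisfies
$$\cos^S\!\Big(\frac u{\sqrt S}\Big)\cos^k\!\Big(\frac u{2\sqrt S}\Big)=e^{-u^2/2}\Big\{1+\sum_{r=1}^\nu S^{-r}\times(\text{a polynomial in }u)\Big\}+O(S^{-\nu-1}).$$
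By Cauchy's formula this expansion may be differentiated, which gives expansions of $\mathbb EY^le^{iuY}$.

Take odd real polynomials $P_1,\dots,P_{\nu-1}$ and set $\tilde Y=Y+\sum_{r<\nu}S^{-r}P_r(Y)$. Expanding $e^{iu(\tilde Y-Y)}$ gives, for real $|u|\le S^{1/8}$,
$$\mathbb Ee^{iu\tilde Y}=e^{-u^2/2}\Big\{1+\sum_{r=1}^\nu S^{-r}e_r(u)\Big\}+O\big((1+|u|)^CS^{-\nu-1}\big).\tag{12}$$
Each $e_r$ is a real even polynomial, because $\tilde Y$ is symmetric. It vanishes at zero and does not involve $P_l$ for $l>r$.

Adding the Hermite polynomial $\mathrm{He}_{2l-1}$ to $P_r$ adds $(iu)^{2l}$ to $e_r$. We can therefore choose $P_1,\dots,P_{\nu-1}$ in turn so that $e_1=\dots=e_{\nu-1}=0$. The same expansion for the second moment has coefficients $-e_r''(0)$, so $\mathbb E\tilde Y^2=1+O(S^{-\nu})$.

Let $\chi$ be smooth and even, equal to one on $[-1,1]$ and zero outside $[-2,2]$. Define
$$G_k(z,S)=z+\chi(zS^{-\gamma})\sum_{r<\nu}S^{-r}P_r(z)\qquad(S\ge S_*),$$
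and $G_k=z$ for $S<S_*$. For small $\gamma$ and large $S_*$, condition (2) holds for all $z$ when $S\ge S_*$, and $\partial_zG_k\ge\frac12$. The variable $Y$ is sub-Gaussian uniformly in $S$. Hence (12) and the second moment estimate remain true with $G_k(Y,S)$ in place of $\tilde Y$.

*Parts 1 and 2.* Let $|t|\le A^2$ and apply Lemma A.2(b). Condition on $S_j,S_{j+1},\dots$ and $d_{j+1},d_{j+2},\dots$. Then $T_j(d_j)$ has the law of $a_jG_k(Y,S_j)$. For typical $S_j$, (12) shows that its conditional characteristic function is
$$e^{-t^2a_j^2/2}\{1+e_\nu(ta_j)\sigma_j^{-2\nu}\}+\tilde O(\sigma_j^{-2\nu-1}).$$
The main term is deterministic. Conditioning successively for $j=1,2,\dots$ therefore gives
$$\Psi(t)=e^{-t^2(1-1/N)/2}\left\{1+O\big(|t|(1+|t|)^C\lambda^{-\nu}\big)\right\}+\tilde O(\lambda^{-\nu-1/2}).\tag{13}$$

Esseen's smoothing inequality gives
$$D(\lambda,N)\le C\int_{|t|\le N\sqrt\lambda}\frac{|\Psi(t)-e^{-t^2/2}|}{|t|}\,dt+\frac C{N\sqrt\lambda}.$$
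We split the integral into four regions.

- For $|t|\le\lambda^{-\nu}$ the integrand is bounded, so the contribution is $O(\lambda^{-\nu})$.
- For $\lambda^{-\nu}\le|t|\le A^2$, (13) gives $O(\lambda^{-\nu}+N^{-1})$.
- For $1\le|m|\le A$ and $|s|\le A^2$ we have $|t|\ge\sqrt\lambda$. Lemmas A.3 and A.4 give $O(\lambda^{-(k+1)/2})$.
- The remainder is $O(\lambda^{-k-4})$, by Lemmas A.1 and A.2(a).

This proves part 1. For $N=\infty$, the same estimates without the factor $1/|t|$ give $\int|\Psi(t)-e^{-t^2/2}|\,dt=O(\lambda^{-k/2})$. Part 2 follows by Fourier inversion and Scheffé's lemma.

*Part 3.* Discard the levels with $2^j>\lambda^{2k+20}$, as before. Coefficients of disjoint blocks are independent. Up to sign, coefficients of nested blocks are among the variables $V_j=T_j/a_j$ of a single path.

On twice the typical range, $V_j$ and $V_jV_l$ have $r$th derivatives $O(\sigma_i^{-r}\log^2\lambda)$ in each $S_i$, for $r\ge0$. The proof of Lemma A.2(b) thus applies to them in place of $e^{itX}$. Up to negligible errors, their expectations may be computed with the independent corrections $d_j$.

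With these corrections, $V_j$ is conditionally symmetric given the coarser levels, and $\mathbb EV_j^2=1+O(\lambda^{-\nu})$. Hence the means and cross moments are negligible. Part 3 now follows from
$$\sum_I\psi_I(n)\psi_I(n')=\mathbf 1\{n=n'\}-N^{-1},\qquad\sum_I|\psi_I(n)\psi_I(n')|\le1.\qquad∎$$

### Proof of 3.3

Increasing $L$ or $R$ by one changes $f(L,R)$ by $O((S+1)^{-1/2})$. The Poincaré inequality for a Poisson variable $Y$ states that $\operatorname{Var}g(Y)\le\mathbb EY\cdot\mathbb E\{g(Y+1)-g(Y)\}^2$. Applying it in each argument gives
$$\operatorname{Var}f(L,R)\le C\,\mathbb ES\cdot\mathbb E(S+1)^{-1}\le C,$$
whatever the two means are.

The levels with $2^j>M$ therefore contribute $O(M^{-1/2})$ to $X-\mathbb EX$ in $L^2$. By Chebyshev's inequality, this contribution exceeds $M^{-1/3}$ in modulus with probability $O(M^{-1/3})$. The sum of the other levels has negligible mean, and satisfies Theorem 3.2(1) with $N=M$. Since $\varphi$ is bounded, the result follows. ∎
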